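# Regular Solutions of the Undiscounted Bellman Equation and the Value Function in Compact Convex Models: A Turnpike Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all regular solutions of the undiscounted Bellman equation in compact convex models in $\mathbb R^n$ that have golden-rule prices and satisfy an interiority condition. Neither strict concavity nor uniqueness of the golden rule is assumed. Regular functions include all continuous real-valued functions and all bounded upper semicontinuous concave functions. The regular solutions correspond one-to-one to those of a constant-returns cake-eating problem in which the cake is rotated every period. This yields necessary and sufficient conditions, on the von Neumann facet alone, for a regular solution to equal the value function at all states from which the interior of its effective domain can be reached. Under the lim inf criterion, if no cycle of stocks resonates with a cycle of prices, the conditions reduce to one static formula.

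*Keywords:* Dynamic programming, Bellman equation, value function, golden rule, von Neumann facet.

*JEL Classification:* C61, O41

## 1 Introduction

Undiscounted dynamic programming is the recursive approach to allocation problems in which all generations count equally. Once the best sustainable return has been subtracted from the return function, the value function solves a Bellman equation. The Bellman operator is not a contraction, and the equation may have many other solutions. This raises two questions:

I. What are the solutions?

II. How can the value function be recognized among them without solving the optimization problem?

Kamihigashi and Le Van (2015, Theorem 1) characterize the value function among the solutions on an arbitrary state space. Their two conditions concern the behavior of a solution at infinity along feasible paths from all initial states, so checking them can require much knowledge of the dynamics. Their undiscounted examples exhibit two difficulties. One is a cake that may never be eaten. The other is a cycle that makes the value depend on whether sums are evaluated by lim inf or lim sup.

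For convex models, the classical answers exclude both difficulties. Gale (1967) assumes strict concavity, and Brock (1970) assumes a unique golden rule. Dana and Le Van (1990) and Le Van and Dana (2003, Theorem 7.4.1) study the Bellman equation under strict concavity, where all good paths converge to one point. This leaves out cake eating and many linear activity models. McKenzie (1968) shows that without strict concavity the turnpike must be replaced by a whole "von Neumann facet."

Other literatures give partial answers to Question I. For finite Markov decision processes, the solutions and the asymptotic periodicity of value iteration are described by Schweitzer and Federgruen (1977, 1978); see also Akian and Gaubert (2003). Goebel (2005) studies the uniqueness of convex solutions in continuous time by duality. In weak KAM and max-plus theory, a solution is represented by its values on an Aubry set or a Martin boundary (Contreras, 2001; Akian, Gaubert, and Walsh, 2009); Trélat and Zuazua (2025, Section 4.6) discuss the link with turnpikes. We borrow the idea of such a representation. In those theories, however, both the set and the restrictions on the values are defined by long-horizon optimization problems.

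We show that in compact convex models the corresponding objects can be read off the facet and its supporting prices. We assume that golden-rule prices exist and that an interiority condition holds. Gale's growth model satisfies both assumptions without strict concavity, and so does cake eating with finite marginal utility. We consider *regular* solutions, a class that contains all continuous real-valued solutions and all bounded upper semicontinuous concave ones.

Our answer to Question I is that *cakes and cycles account for all regular solutions*. Each such model has the same regular solutions, up to an explicit bijection, as a constant-returns cake-eating problem with a rotation (Theorem 2).

Our answer to Question II is a test on the facet (Theorem 1). It decides whether a regular solution equals the value function at all states from which the interior of the value function's effective domain can be reached. Under the lim inf criterion and in the absence of resonant cycles, the test is

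$$v(z)=\max_{z'\in S}\ \inf_{p\in P}\ p\cdot(z-z')\qquad\text{for all } z\in S,$$

where $S$ is the set of golden rules and $P$ is the set of golden-rule prices. Both sets come from a one-period problem. To our knowledge, the reduction and the test are new.

## 2 A Turnpike Principle

Let $X\subset\mathbb R^n$ be compact and convex. Let $\Gamma$ be a nonempty-valued correspondence on $X$ whose graph $D\subset X\times X$ is compact and convex. Let $u:D\to[-\infty,\infty)$ be concave and upper semicontinuous, and put $u=-\infty$ outside $D$. Fix $\mathrm L\in\{\liminf,\limsup\}$. The value function is

$$v^*(x_0)=\sup\ \mathop{\mathrm L}_{T\uparrow\infty}\sum_{t=0}^{T-1}u(x_t,x_{t+1}),\tag{1}$$

where the supremum is over feasible paths from $x_0$. The Bellman equation for $v:X\to[-\infty,\infty)$ is

$$v(x)=(Bv)(x)\equiv\sup_{y\in\Gamma(x)}\{u(x,y)+v(y)\},\qquad x\in X.\tag{2}$$

We suppose that $\max_x u(x,x)$ is finite and normalize it to zero. The maximizers are the *golden rules*, and $S$ denotes the set of them. We place the origin so that $0\in S$. The set of *golden-rule prices* is

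$$P=\{p\in\mathbb R^n: u(x,y)+p\cdot(y-x)\le0\ \text{ for all }(x,y)\in D\}.\tag{3}$$

**Assumption 1.** $P\neq\emptyset$.

Fix $\bar p$ in the relative interior of $P$. As in classical turnpike theory, define the value loss

$$\delta(x,y)=\bar p\cdot(x-y)-u(x,y)\in[0,\infty].\tag{4}$$

It is convex and lower semicontinuous. The *loss* of a finite or infinite path is $\sum_t\delta(x_t,x_{t+1})$. We have

$$\sum_{t=0}^{T-1}u(x_t,x_{t+1})=\bar p\cdot x_0-\bar p\cdot x_T-\sum_{t=0}^{T-1}\delta(x_t,x_{t+1}).\tag{5}$$

A path $\{x_t\}_{t\ge0}$ is *good* if its loss is finite. Let $\rho(x)$ be the infimum of the losses of infinite paths from $x$. The function $\rho$ is convex. Put $X^0=\{\rho<\infty\}$ and $X_m=\{\rho\le m\}$. By (5), $v^*$ is finite on $X^0$ and equals $-\infty$ elsewhere.

**Assumption 2.** There is a path $\{e_t\}_{t\le0}$ with finite loss such that $e_0\in\operatorname{int}X^0$.

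In words, some interior stock has a good infinite past. Both assumptions are maintained except in Subsection 5.1. They can often be checked in one period.

**Lemma 2.1.** *Assumptions 1 and 2 hold in each of the following cases:* (i) *$u$ is finite on a neighborhood in $\mathbb R^{2n}$ of some point $(e,e)$;* (ii) *$P\ne\emptyset$ and some golden rule lies in $\operatorname{int}X^0$.*

*Proof.* In case (ii), use a constant path. In case (i), the concave function $d\mapsto\sup_xu(x,x+d)$ is finite near $0$ and vanishes at $0$. The negative of a supergradient at $0$ belongs to $P$. Fix $\theta<1$ close to $1$. For $x$ near $e$, convexity and $\delta(0,0)=0$ give $\delta(\theta^tx,\theta^{t+1}x)\le\theta^t\delta(x,\theta x)<\infty$. Hence $e\in\operatorname{int}X^0$. Likewise the path $e_{-t}=\theta^te$ has finite loss. □

Case (i) covers Gale's growth model with any continuous concave utility. Indeed, if $X$ has nonempty interior, disposal is free, and some $(x,y)\in D$ has $x\ll y$, we can take any interior $e$ with $x\ll e\ll y$.

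Let $X^1$ be the set of states from which a finite path with finite loss leads to $\operatorname{int}X^0$. Then $\operatorname{int}X^0\subset X^1\subset X^0$.

We call $v:X\to[-\infty,\infty)$ *regular* if it is upper semicontinuous and, for every $m\geq 0$, it is bounded on $X_m$ and satisfies

$$\liminf_{\lambda\downarrow0}\ \inf_{x,y\in X_m}\big[v((1-\lambda)x+\lambda y)-v(x)\big]\ge0.\tag{6}$$

Continuous real-valued functions are regular, and so are bounded upper semicontinuous concave functions.

The *von Neumann facet* is the compact convex set

$$N=\{(x,y):\delta(x,y)=0\}=\{(x,y):u(x,y)+p\cdot(y-x)=0\ \text{ for all }p\in P\}.\tag{7}$$

The two sets agree because a nonpositive affine function on $P$ that vanishes at $\bar p$ vanishes on $P$.

A *turnpike* is a sequence $\xi=\{\xi_t\}_{t\in\mathbb Z}$ with $(\xi_t,\xi_{t+1})\in N$ for all $t$. Let $\mathcal A$ be the set of turnpikes, and let $A=\{\xi_0:\xi\in\mathcal A\}$. Both sets are convex and compact, the former in the product topology.

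A *price path* is a bounded sequence $\{p_t\}_{t\in\mathbb Z}$ such that, for each $t$, every point of $N$ maximizes the profit $u(x,y)+p_{t+1}\cdot y-p_t\cdot x$. Let $\mathcal P$ be the set of price paths. Its constant members are the elements of $P$. Since $(0,0)\in N$, a bounded sequence $q$ lies in $\mathcal P-\bar p$ if and only if, for all $t,x,y$,

$$q_{t+1}\cdot y-q_t\cdot x\le\delta(x,y),\quad\text{with equality on }N.\tag{8}$$

Let $\mathrm L^\circ$ denote $\sup_{t\in\mathbb Z}$ if $\mathrm L=\liminf$, and $\inf_{t\in\mathbb Z}$ if $\mathrm L=\limsup$.

**Theorem 1.** *Under Assumptions 1 and 2, exactly one regular solution of (2) equals $v^*$ on $X^1$. A regular solution $v$ is this solution if and only if the following two conditions hold.*

(a) *Every turnpike $\eta$ satisfies $\mathrm L^\circ v(\eta_t)\ge0$.*

(b) *For every turnpike $\xi$, there are a point $a$ in the closure of $\{\xi_t:t\in\mathbb Z\}$ and a turnpike $\eta$ such that*

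$$v(a)=\inf_{p\in\mathcal P}p_0\cdot(a-\eta_0)+v(\eta_0),\qquad \mathrm L^\circ v(\eta_t)\le0.\tag{9}$$

*Proof.* See Appendix A. □

These conditions parallel (a) and (b) of Kamihigashi and Le Van (2015), but they involve $v$ only on $A$. The approximately optimal paths in their condition (b) are replaced by a valuation at supporting prices. No optimal path need exist.

To describe all regular solutions, we discard the differences between turnpikes that prices cannot detect. Let $W$ be the linear span of $\{q_0:q\in\mathcal P-\bar p\}$. Since $\mathcal P$ is invariant under time shifts, $W$ contains every $q_t$. Let $\pi$ be the orthogonal projection onto $W$. Define

$$K=\pi A,\qquad E=\operatorname{span}K,\qquad \sigma(d)=\sup_{q\in\mathcal P-\bar p}q_0\cdot d\quad(d\in E).\tag{10}$$

The function $\sigma:E\to[0,\infty]$ is sublinear and lower semicontinuous.

**Lemma 2.2.** *There is a unique linear map $Q:E\to E$ such that $Q\pi\xi_0=\pi\xi_1$ for all $\xi\in\mathcal A$. It is invertible, and*

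$$q_t\cdot Q^tk=q_0\cdot k\qquad(q\in\mathcal P-\bar p,\ k\in E,\ t\in\mathbb Z).\tag{11}$$

*The closure $G$ of $\{Q^t:t\in\mathbb Z\}$ is a compact abelian group that preserves $K$ and $\sigma$. Every $g\in G$ is a limit of powers $Q^{T_j}$ with $T_j\to\infty$, and also with $T_j\to-\infty$.*

*Proof.* By (8), $q_t\cdot\xi_t$ does not depend on $t$. Suppose that $\sum_ic_i\pi\xi^i_0=0$. Then $q_1\cdot\sum_ic_i\xi^i_1=0$ for all $q$, so $\sum_ic_i\pi\xi_1^i=0$. Thus $Q$ is well defined. Since $QK=K$ and the compact set $K$ spans $E$, the map $Q$ is invertible and its powers are bounded. This gives (11) and the compactness of $G$. By (11), $\sigma\circ Q=\sigma$. Lower semicontinuity then gives $\sigma\circ g\le\sigma$ for all $g\in G$, and using $g^{-1}$ gives equality. Finally, compactness implies that $Q^T\to I$ along some sequence $T\to\infty$, which yields the last claim. □

Thus $Q$ is orthogonal for a suitable inner product. The *reduced Bellman equation* is

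$$\varphi(k)=\sup_{k'\in K}\{-\sigma(k'-Qk)+\varphi(k')\},\qquad k\in K.\tag{12}$$

It describes a cake $k$ that is rotated by $Q$ and can then be changed by a vector $d$ at the constant-returns cost $\sigma(d)$. A function on $K$ is *regular* if it is bounded, upper semicontinuous, and satisfies (6) with $K$ in place of $X_m$.

The link between the two problems is the following turnpike property.

**Lemma 2.3.** *For every good path $\{x_t\}$ there is a unique $\kappa\in K$, called its class, such that $|\pi x_t-Q^t\kappa|\to0$ as $t\to\infty$. Every limit $\{\lim_j x_{t_j+t}\}_{t\in\mathbb Z}$ with $t_j\to\infty$ is a turnpike. The same statements hold, with time tending to $-\infty$, for paths $\{y_t\}_{t\le0}$ with finite loss.*

*Proof.* See Appendix A. □

Define

$$\tau(k)=\sup\{-\mathrm L^\circ\,\bar p\cdot\eta_t:\ \eta\in\mathcal A,\ \pi\eta_0\in Gk\},\qquad
\varphi^*(k)=\sup_{k'\in K}\{\tau(k')-\sigma(k'-k)\}.\tag{13}$$

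**Theorem 2.** *Let Assumptions 1 and 2 hold.*

(i) *For a regular solution $\varphi$ of (12), let*

$$v_\varphi(x)=\bar p\cdot x+\sup\{\varphi(\kappa)-\ell\},\tag{14}$$

*where the supremum is over good paths from $x$, with class $\kappa$ and loss $\ell$. Then $\varphi\mapsto v_\varphi$ is a bijection from the regular solutions of (12) onto the regular solutions of (2). Its inverse is determined by*

$$v_\varphi(a)=\bar p\cdot a+\varphi(\pi a),\qquad a\in A.\tag{15}$$

(ii) *The function $\varphi^*$ is a regular solution of (12). The function $v_{\varphi^*}$ is the upper semicontinuous envelope of $v^*$, and it equals $v^*$ on $X^1$.*

*Proof.* See Appendix A. □

The main step of the proof is to show that the lower bound that prices place on the cost of moving between turnpikes is sharp. We first attain it by duality, allowing small outside transfers of goods. We then use Assumption 2 to finance the transfers from a small part of the initial stock.

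## 3 Static Conditions

In this section we derive consequences of Theorems 1 and 2, still under Assumptions 1 and 2. We begin by identifying the eigenvalues of $Q$.

Call a complex number $\mu$ with $|\mu|=1$ *resonant* if there are $z\in S$, $p\in P$, and $\zeta,\chi\in\mathbb C^n$ such that

$$\{z+\operatorname{Re}(\mu^t\zeta)\}\in\mathcal A,\qquad\{p+\operatorname{Re}(\mu^t\chi)\}\in\mathcal P,\qquad\operatorname{Re}\chi\cdot\operatorname{Re}\zeta\ne0.\tag{16}$$

Thus $1$ is resonant if and only if $(p-p')\cdot(z-z')\neq0$ for some $p,p'\in P$ and $z,z'\in S$. This is the case of a cake. A resonant $\mu\ne1$ is a cycle of stocks matched by a cycle of prices.

**Proposition 1.** *The eigenvalues of $Q$ are exactly the resonant numbers. In particular, there are at most $n$ resonant numbers.*

*Proof.* See Appendix B. □

**Corollary 1.** *Suppose that no $\mu\neq1$ is resonant, and let $\mathrm L=\liminf$. A regular solution $v$ of (2) equals $v^*$ on $X^1$ if and only if*

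$$v(z)=\max_{z'\in S}\ \inf_{p\in P}\ p\cdot(z-z')\qquad\text{for all }z\in S.\tag{17}$$

*If $\mathrm L=\limsup$, the same holds with the maximum taken over $z'\in A$.*

*Proof.* Since $Q$ is diagonalizable over $\mathbb C$, Proposition 1 gives $Q=I$. Let $\eta$ be a turnpike and $z$ a limit point of its time averages. Then $z\in S$, $\pi z=\pi\eta_0$, and $\bar p\cdot z\le\sup_t\bar p\cdot\eta_t$. Hence $K=\pi S$. Moreover, $\tau(k)$ is the maximum of $-\bar p\cdot z'$ subject to $\pi z'=k$, where $z'$ ranges over $S$ if $\mathrm L=\liminf$ and over $A$ if $\mathrm L=\limsup$.

Limit points of the time averages of a price path lie in $P$. So (11) gives $\sigma(d)=\sup_{p\in P}(p-\bar p)\cdot d$. The right-hand side of (17) is therefore $\bar p\cdot z+\varphi^*(\pi z)$. By Theorem 2, (17) holds if and only if $v=v_{\varphi^*}$, which is the solution singled out in Theorem 1. □

**Corollary 2.** *The regular solution of (2) is unique up to an additive constant if and only if no number is resonant.*

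*Proof.* By Proposition 1, no number is resonant if and only if $K=\{0\}$. In that case every $\varphi$ is constant. Otherwise, for $M>0$ let

$$\mathcal P_M=\{q\in\mathcal P-\bar p:\sup_t|q_t|\le M\},\qquad\sigma_M(d)=\max_{q\in\mathcal P_M}q_0\cdot d.\tag{18}$$

The function $\sigma_M$ is sublinear and $G$-invariant, $0\le\sigma_M(d)\le M|d|$, and $\sigma_M\uparrow\sigma$ as $M\uparrow\infty$. Hence $k\mapsto\sigma_M(k)$ and $k\mapsto-\sigma_M(-k)$ are continuous solutions of (12), as is the zero function. A nonzero $k\in K$ has $q_0\cdot k\ne0$ for some $q$. So one of the first two solutions is nonconstant for large $M$. □

There is no resonance if $u$ is strictly concave, since then $A$ is a point. There is also none if $u$ is differentiable at an interior point $(z,z)$ of $D$ with $z\in S$, since then $\mathcal P$ is a point. In the second case uniqueness holds however many golden rules and cycles there are.

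The group $G$ also governs value iteration, which is asymptotically quasi-periodic.

**Proposition 2.** *Let $v_0:X\to\mathbb R$ be continuous, and let $x\in X^1$. There is a continuous function $F:G\to\mathbb R$ such that $(B^Tv_0)(x)-F(Q^T)\to0$ as $T\to\infty$.*

*Proof.* See Appendix B. □

## 4 Examples with Cakes and Cycles

### 4.1 Cake Eating with Several Goods

Let $X=[0,1]^n$, $\Gamma(x)=\{y:0\le y\le x\}$, and $u(x,y)=U(x-y)$. Here $U\ge0$ is concave and Lipschitz, with $U(0)=0$. Then $S=X$, and

$$P=\{p:U(c)\le p\cdot c\ \text{ for all }c\in X\}$$

is a nonempty subset of $\mathbb R^n_+$. Lemma 2.1(ii) applies. Feasible paths are monotone, so no $\mu\ne1$ is resonant. Corollary 1 gives, for interior $x$,

$$v^*(x)=\inf_{p\in P}p\cdot x=\lim_{\epsilon\downarrow0}U(\epsilon x)/\epsilon.$$

If $n=1$ and $U'(0)=1$, then $P=[1,\infty)$. By Theorem 2, a regular $v$ solves (2) if and only if $v(x)-x$ is nondecreasing. The solutions $\alpha x$, $\alpha\ge1$, of Kamihigashi and Le Van (2015, Sections 5.2, 5.3) are the linear members of this family.

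### 4.2 A Two-Sector Model with a Two-Cycle

Consider the following case of the Robinson–Solow–Srinivasan model, studied geometrically by Khan and Mitra (2007):

$$X=[0,3],\qquad\Gamma(x)=\left[\tfrac x2,\tfrac{x+3}2\right],\qquad u(x,y)=\min\left\{x,\ 1+\tfrac{x-2y}3\right\}-\tfrac34.$$

Lemma 2.1(i) applies, and $X^1=X$. We have $S=\{3/4\}$ and $P=\{1/2\}$. With $s=x+y-3/2$, the loss on $D$ is $\max\{-s/2,s/6\}$. The turnpikes are $3/4+(-1)^tk$ with $|k|\le1/4$. The price paths are $1/2+(-1)^tq$ with $|q|\le1/6$.

Measuring stocks from $3/4$, we obtain $K=[-1/4,1/4]$, $Q=-1$, and $\sigma(d)=|d|/6$. The regular solutions therefore correspond to the even functions on $K$ with Lipschitz constant at most $1/6$. This family is infinite-dimensional, although the golden rule and its price are both unique. By (13), for $k\in K$,

$$v^*\left(\tfrac34+k\right)=\begin{cases}k/2-|k|/6&\text{if }\mathrm L=\liminf,\\ k/2+|k|/6+1/12&\text{if }\mathrm L=\limsup.\end{cases}$$

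### 4.3 An Irrational Cycle

Let $X$ be the unit disk, $\Gamma(x)=X$, and $u(x,y)=\bar p\cdot(x-y)-c|y-Ox|$. Here $c>0$ and $O$ is a rotation of infinite order. Lemma 2.1(i) applies. The turnpikes are $\{O^tx\}$, and the price paths are $\{\bar p+O^tq\}$ with $|q|\le c$. Thus $K=X$, $Q=O$, and $\sigma(d)=c|d|$.

The regular solutions are $\bar p\cdot x+h(|x|)$, where $h$ has Lipschitz constant at most $c$. If $v_0(x)=(\bar p+q)\cdot x$ with $|q|\le c$, then $(B^Tv_0)(x)=\bar p\cdot x+q\cdot O^Tx$. So the oscillation in Proposition 2 need not be periodic.

## 5 Examples Showing the Limits of the Principle

### 5.1 Assumption 2 Cannot Be Dropped

In this subsection and the next, subscripts denote coordinates. Let

$$X=\{x\in[0,1]^3:x_2^2\le x_1x_3\},\qquad\Gamma(x)=\{y\in X:y_1\le x_1,\ y_2=x_2/2,\ y_3=x_3/4\},$$

and let $u(x,y)=x_1-y_1$. The model is compact and convex, and $S=A=[0,1]\times\{(0,0)\}$. We have $(1,0,0)\in P$, and every $p\in P$ has $p_1\geq1$. No $\mu\ne1$ is resonant.

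The linear solution $v(x)=x_1$ satisfies (17) and both conditions of Theorem 1. However, $x_2^2/x_3$ is constant along feasible paths from interior states. Hence $v^*(x)=x_1-x_2^2/x_3<v(x)$ throughout the interior. Assumption 2 fails because every state with an infinite past lies in $S$.

### 5.2 $X^1$ Cannot Be Replaced with $X^0$

Let $X=[0,1]^2$, $\Gamma(x)=\{y\in X:0\le x_1-y_1\le x_2,\ y_2=x_2\}$, and $u(x,y)=x_1-y_1$. Lemma 2.1(ii) applies, and $X^0=X$. The solution $v(x)=x_1$ equals $v^*$ when $x_2>0$, but $v^*(x_1,0)=0$.

### 5.3 Upper Semicontinuity Cannot Replace Regularity

Let $X=[-1,1]$, $\Gamma(x)=\{x/2\}$, and $u=0$ on $D$. Let $v(0)=0$ and $v(x)=-1$ for $x\ne0$. Then $v$ is an upper semicontinuous solution satisfying (a) and (b), whereas $v^*=0$.

## 6 Appendix A: Proofs of Theorems 1 and 2

Let $R=\max_{x\in X}|x|$. We use $\mathcal P_M$ and $\sigma_M$ from (18).

*Proof of Lemma 2.3.* Since $\delta(x_t,x_{t+1})\to0$ and $\delta$ is lower semicontinuous, limits of shifts are turnpikes. For $q\in\mathcal P-\bar p$, the sequence $q_t\cdot x_t-\sum_{i<t}\delta(x_i,x_{i+1})$ is bounded and, by (8), nonincreasing. Hence $q_t\cdot x_t$ converges.

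Take any $t_j\to\infty$ with $x_{t_j}\to a\in A$ and $Q^{t_j}\to g$. Put $\kappa=g^{-1}\pi a\in K$. Then $|\pi x_{t_j}-Q^{t_j}\kappa|\to0$, so (11) gives $q_0\cdot\kappa=\lim_tq_t\cdot x_t$ for every $q$. These equations determine $\kappa\in W$ independently of the subsequence, and the claim follows. The proof for $t\to-\infty$ is the same. □

The class depends affinely on the path. Deleting the first period changes it from $\kappa$ to $Q\kappa$.

**Lemma 6.1.** *For any path $x_s,\dots,x_t$ and any $k,k'\in E$,*

$$\sigma_M(k'-k)\le\sum_{i=s}^{t-1}\delta(x_i,x_{i+1})+M|\pi x_s-Q^sk|+M|\pi x_t-Q^tk'|.\tag{19}$$

*Proof.* Let $q\in\mathcal P_M$. By (11), $q_0\cdot(k'-k)=q_t\cdot Q^tk'-q_s\cdot Q^sk$. By (8), $q_t\cdot\pi x_t-q_s\cdot\pi x_s$ is at most the loss of the path. The two expressions differ by at most the last two terms of (19). □

**Lemma 6.2.** *A regular $\varphi$ solves (12) if and only if, for all $g\in G$ and $k,k'\in K$,*

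$$\varphi(gk)=\varphi(k),\qquad\varphi(k)\ge\varphi(k')-\sigma(k'-k).\tag{20}$$

*Proof.* Under (20), the supremum in (12) is attained at $k'=Qk$ and equals $\varphi(k)$. Conversely, (12) gives $\varphi(Q^{-T}k)\ge\varphi(k)$ for $T\ge0$. By upper semicontinuity, $\varphi(gk)\ge\varphi(k)$ for all $g\in G$, and using $g^{-1}$ gives equality. The inequality in (20) is then a consequence of (12) at $Q^{-1}k$. □

### 6.1 Moving between Turnpikes

Fix $M>0$. For $x,y\in X$, let

$$c_T(x,y)=\min\left\{\sum_{t=0}^{T-1}\delta(x_t,y_t)+M\sum_{t=0}^{T}|x_t-y_{t-1}|\right\},\tag{21}$$

where $y_{-1}=x$, $x_T=y$, and the minimum is over $(x_t,y_t)\in D$ for $0\le t<T$. The minimum is finite and attained. It is $M$-Lipschitz in each of $x$ and $y$.

**Lemma 6.3.** *For $a,b\in A$,*

$$\limsup_{T\uparrow\infty}\big[c_T(a,b)-\sigma_M(\pi b-Q^T\pi a)\big]\le0.$$

*Proof.* Let $f(q,q')=\sup_{x,y}\{q'\cdot y-q\cdot x-\delta(x,y)\}$. This function is nonnegative, convex, and Lipschitz.

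Write each penalty in (21) as $\max_{|q_t|\le M}q_t\cdot(x_t-y_{t-1})$, and restrict $(x_t,y_t)$ to the convex set where $\delta$ is finite. For a real function that is convex in one variable, and concave and continuous in another that ranges over a compact convex set, the infimum and the maximum can be interchanged (Fan, 1953). Therefore

$$c_T(a,b)=\max_{|q_0|,\dots,|q_T|\le M}\left\{q_T\cdot b-q_0\cdot a-\sum_{t<T}f(q_t,q_{t+1})\right\}.\tag{22}$$

Let $q^T$ be a maximizer, and put $f^T_t=f(q_t^T,q_{t+1}^T)$. Since $c_T\ge0$, we have $\sum_{t<T}f^T_t\le2MR$.

Take turnpikes $\xi,\eta$ with $\xi_0=a$ and $\eta_0=b$, and let $0\le s\le T$. For $t<s$, use $f_t^T\ge q^T_{t+1}\cdot\xi_{t+1}-q_t^T\cdot\xi_t$. For $t\ge s$, use the same inequality along $\{\eta_{t-T}\}$. The sum in (22) telescopes, giving

$$c_T(a,b)\le q_s^T\cdot(\eta_{s-T}-\xi_s)\qquad\text{for every }s\in\{0,\dots,T\}.\tag{23}$$

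We now find dates $s$ around which $q^T$ is close to an element of $\mathcal P_M$. Start from any sequence $T\to\infty$. Pass to a subsequence along which $T^{-1}\sum_{t<T}q_t^T\to\bar q$. The averages of $q_{t+1}^T$ have the same limit. Convexity of $f$ gives $f(\bar q,\bar q)=0$, that is, $\bar p+\bar q\in P$.

Fix $(x^\circ,y^\circ)$ in the relative interior of $N$. By (7), $\bar q\cdot(x^\circ-y^\circ)=0$. Hence the nonnegative numbers

$$h_t^T=f_t^T+q_t^T\cdot x^\circ-q^T_{t+1}\cdot y^\circ$$

satisfy $T^{-1}\sum_{t<T}(f_t^T+h_t^T)\to0$.

Divide $\{0,\dots,T-1\}$ into blocks of a fixed length. The least sum of $f_t^T+h_t^T$ over a full block tends to zero. By a diagonal argument over the block length, along a further subsequence there are dates $s_T$ such that $q^T_{s_T+t}\to q_t$ for every $t\in\mathbb Z$, where

$$f(q_t,q_{t+1})=0,\qquad q_t\cdot x^\circ=q_{t+1}\cdot y^\circ.$$

The first equation gives the inequality in (8). So the linear function $q_t\cdot x-q_{t+1}\cdot y$ is nonnegative on $N$. It vanishes at a relative interior point, and hence on all of $N$. Thus $q\in\mathcal P_M$.

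By (23) with $s=s_T$ and the invariance of $\sigma_M$,

$$c_T(a,b)\le\sigma_M(Q^{s_T-T}\pi b-Q^{s_T}\pi a)+2R|q_{s_T}^T-q_0|=\sigma_M(\pi b-Q^T\pi a)+o(1).$$

The initial sequence was arbitrary, so the lemma follows. □

A *chain* is a finite or infinite sequence $\hat x_0,\hat x_1,\dots$ in $X$ together with *transfers* $d_1,d_2,\ldots\in\mathbb R^n$. Its *loss* is $\sum_t\delta(\hat x_t,\hat x_{t+1}-d_{t+1})$, and its *size* is $\sum_t|d_t|$. A path is a chain of size zero.

**Lemma 6.4.** *Let $\{x_t\}_{t\ge0}$ and $\{y_t\}_{t\le0}$ be paths with finite losses $\ell,\ell'$ and classes $\kappa,\kappa'$. Let $T_j\to\infty$ and $Q^{T_j}\to g$, and suppose that $\gamma=\sigma(\kappa'-g\kappa)<\infty$. Fix $\epsilon\in(0,1)$ and a date $s_0$. For all large $j$, there is a chain of $T_j$ steps from $x_0$ to $y_0$ with no transfer before $s_0$, size at most $\epsilon$, and loss at most $\ell+\ell'+\gamma+\epsilon$.*

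*Proof.* Take $M=(\gamma+1)/\epsilon$. By Lemma 2.3, there are $s>s_0$ and $a,b\in A$ such that

$$M\big(|x_s-a|+|\pi a-Q^s\kappa|+|y_{-s}-b|+|\pi b-Q^{-s}\kappa'|\big)\le\epsilon/2.$$

Lemma 6.3, together with the sublinearity and invariance of $\sigma_M$, gives

$$c_{T_j-2s}(x_s,y_{-s})\le\sigma_M(\kappa'-Q^{T_j}\kappa)+\epsilon/2+o(1).$$

For large $j$ this is at most $\gamma+\epsilon$. Follow $x_0,\dots,x_s$, then a minimizer in (21), and then $y_{-s},\dots,y_0$. Treat the penalized differences in (21) as transfers. The resulting chain has size at most $(\gamma+\epsilon)/M\le\epsilon$ and the stated loss. □

The next lemma removes the transfers.

**Lemma 6.5.** *For each $x\in X^1$ there are $s_0$, $r>0$, and $C$ with the following property. Let $\lambda\in(0,1)$. Let $\{\hat x_t\}$ be a chain, from any initial state, with finite loss $\ell$, size at most $\lambda r$, and no transfer before $s_0$. Then there are $w_t\in X_C$, with $w_0=x$, such that the path $\{(1-\lambda)\hat x_t+\lambda w_t\}$ has loss at most $\ell+\lambda C$.*

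*Proof.* We first find $s_0,r,C_1$ such that, for every $i\ge s_0$, some path of $i$ steps and loss at most $C_1$ leads from $x$ to a point $b_i$ with $\rho\le C_1$ on the closed ball of radius $r$ about $b_i$.

Let a path of $s_0$ steps with finite loss lead from $x$ to $y\in\operatorname{int}X^0$. The convex function $\rho$ is bounded by some $C_0$ on closed balls of some radius $r_0$ about $y$ and $e_0$. Choose $\theta\in(0,1)$ so small that, for all $m\geq0$, the point $y^m=(y-\theta e_{-m})/(1-\theta)$ lies in the first ball.

Mix the path $e_{-m},\dots,e_0$, with weight $\theta$, and the first $m$ steps of a good path from $y^m$ of loss at most $C_0+1$, with weight $1-\theta$. The mixture starts at $y$, and its loss is bounded independently of $m$. It ends at $\theta e_0+(1-\theta)y'$ with $\rho(y')\le C_0+1$. By convexity, $\rho\le C_0+1$ on the ball of radius $r=\theta r_0$ about that point. Taking $m=i-s_0$ proves the first claim.

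Put $C=2C_1+1$. For each $i$ with $d_i\ne0$, form a chain $w^i$ as follows. It goes from $x$ to $b_i$ in $i$ steps, receives the transfer $-rd_i/|d_i|$ at date $i$, and then follows a good path of loss at most $C_1+1$. Its loss is at most $C$, and its states lie in $X_C$. Give it the weight

$$\alpha_i=\frac{(1-\lambda)|d_i|}{\lambda r}.$$

These weights sum to at most one. Give the remaining weight $\alpha_0$ to a good path $w^0$ from $x$ of loss at most $C$.

Let $w_t=\sum_i\alpha_iw_t^i$, which lies in the bounded convex set $X_C\subset\mathbb R^n$. In the combination $(1-\lambda)\hat x_t+\lambda w_t$, the transfer at date $i$ is

$$(1-\lambda)d_i-\lambda\alpha_ir\,d_i/|d_i|=0.$$

So the combination is a path. The bound on its loss follows from Jensen's inequality for $\delta$. □

### 6.2 Proof of Theorem 2(i)

**Lemma 6.6.** *If $\varphi$ is a regular solution of (12), then $v_\varphi$ is a regular solution of (2) and satisfies (15).*

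*Proof.* Put $\psi(x)=v_\varphi(x)-\bar p\cdot x$. In terms of $\psi$, equation (2) reads

$$\psi(x)=\sup_{y\in\Gamma(x)}\{\psi(y)-\delta(x,y)\}.\tag{24}$$

This follows from (14) by splitting off the first period, because $\varphi(Q\kappa)=\varphi(\kappa)$.

Let $a\in A$. Following a turnpike gives $\psi(a)\ge\varphi(\pi a)$. For any good path from $a$, use (19) with $s=0$, $k=\pi a$, and $k'=\kappa$. Letting $t\to\infty$ and then $M\to\infty$ gives $\sigma(\kappa-\pi a)\le\ell$. By (20), $\varphi(\kappa)-\ell\le\varphi(\pi a)$. This proves (15).

For upper semicontinuity, consider good paths $\{x_t^j\}$ with $x_0^j\to x$, classes $\kappa^j$, and losses $\ell^j$, such that $\varphi(\kappa^j)-\ell^j\to c>-\infty$. The losses are bounded. Along a subsequence, $\ell^j\to\bar\ell$, $\kappa^j\to k'$, and the paths converge pointwise to a path $\{x_t\}$ from $x$. By Fatou's lemma this path is good. Let $\ell$ be its loss and $\kappa$ its class. Letting $t\to\infty$ in (19) gives

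$$\sigma_M(\kappa^j-\kappa)\le\ell^j-\sum_{i<s}\delta(x_i^j,x_{i+1}^j)+M|\pi x^j_s-Q^s\kappa|.$$

Let $j$, $s$, and $M$ tend to infinity, in this order. We obtain $\sigma(k'-\kappa)\le\bar\ell-\ell$. Hence

$$c\le\varphi(k')-\bar\ell\le\varphi(\kappa)-\ell\le\psi(x),$$

as required.

Since $\inf\varphi-\rho\le\psi\le\sup\varphi$, the function $\psi$ is bounded on each $X_m$. Let $x,y\in X_m$. Mix any good path from $x$, of class $\kappa$ and loss $\ell$, with a good path from $y$ of class $\kappa'$ and loss at most $m+1$. This gives

$$\psi((1-\lambda)x+\lambda y)\ge\varphi((1-\lambda)\kappa+\lambda\kappa')-\ell-\lambda(m+1).$$

Now (6) follows from the regularity of $\varphi$. □

**Lemma 6.7.** *Every regular solution $v$ of (2) equals $v_\varphi$ for some regular solution $\varphi$ of (12).*

*Proof.* The function $\psi(x)=v(x)-\bar p\cdot x$ is regular and solves (24). We claim that, for any good path from $x$ with class $\kappa$ and loss $\ell$,

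$$\psi(x)\ge\psi(b)-\ell-\sigma(\pi b-g\kappa)\qquad(b\in A,\ g\in G).\tag{25}$$

We may assume that $\gamma=\sigma(\pi b-g\kappa)$ is finite. Take $s_0,r,C$ from Lemma 6.5 for the state $e_0$. For small $\lambda>0$, apply Lemma 6.4 with $\epsilon=\lambda r$ and with $\{y_t\}$ the past of a turnpike through $b$. Lemma 6.5 turns the resulting chain into a path from $(1-\lambda)x+\lambda e_0$ to $(1-\lambda)b+\lambda w$, for some $w\in X_C$. Iterating (24) along this path gives

$$\psi((1-\lambda)x+\lambda e_0)\ge\psi((1-\lambda)b+\lambda w)-\ell-\gamma-\lambda(r+C).$$

Let $\lambda\downarrow0$. Upper semicontinuity on the left and (6) on the right yield (25).

Applied to a turnpike from $a\in A$, (25) gives

$$\psi(a)\ge\psi(b)-\sigma(\pi b-g\pi a).$$

By symmetry, $\psi(a)=\psi(b)$ whenever $\pi b\in G\pi a$. So $\varphi(\pi a)=\psi(a)$ defines a function on $K$, and it satisfies (20). It inherits regularity from $\psi$, because $A$ is compact and convex and $\rho=0$ on $A$. By Lemma 6.2 it solves (12).

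Taking $g=I$ and $\pi b=\kappa$ in (25) shows that $v\ge v_\varphi$.

For the reverse inequality, let $\psi(x)>-\infty$. The supremum in (24) is attained by upper semicontinuity. Hence there is a path from $x$ with

$$\psi(x_T)=\psi(x)+\sum_{t<T}\delta(x_t,x_{t+1})\qquad\text{for all }T.$$

It is good because $\psi$ is bounded above. Let $\kappa$ be its class and $\ell$ its loss. Any limit point $a$ of the path lies in $A$ and has $\pi a\in G\kappa$. Thus $\psi(x)+\ell\le\psi(a)=\varphi(\kappa)$, and $v(x)\le v_\varphi(x)$. □

Lemmas 6.6 and 6.7 prove part (i), since (15) shows that $\varphi\mapsto v_\varphi$ is injective.

### 6.3 Proof of Theorem 2(ii)

**Lemma 6.8.** *Both suprema in (13) are attained, and $\varphi^*$ is a regular solution of (12).*

*Proof.* The set of pairs $(\eta,k)\in\mathcal A\times K$ with $\pi\eta_0\in Gk$ is compact. If $\mathrm L=\liminf$, the objective $\inf_t(-\bar p\cdot\eta_t)$ is upper semicontinuous in $\eta$. If $\mathrm L=\limsup$, shifting time shows that

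$$\tau(k)=\max\{-\bar p\cdot\eta_0:\eta\in\mathcal A,\ \pi\eta_0\in Gk\}.\tag{26}$$

In both cases the first supremum is attained, and $\tau$ is bounded, upper semicontinuous, and $G$-invariant. It follows that the second supremum is attained and that $\varphi^*$ has the same three properties. Subadditivity of $\sigma$ gives the inequality in (20).

It remains to check (6). Let $k,k''\in K$. Choose $k'$ attaining $\varphi^*(k)$, and $\eta$ attaining $\tau(k')$, with $\pi\eta_0=gk'$. Mix $\eta$ with a turnpike $\eta''$ such that $\pi\eta_0''=gk''$. This gives

$$\tau((1-\lambda)k'+\lambda k'')\ge\tau(k')-2\lambda R|\bar p|.$$

Since $\sigma((1-\lambda)(k'-k))\le\sigma(k'-k)$, we conclude that $\varphi^*((1-\lambda)k+\lambda k'')\ge\varphi^*(k)-2\lambda R|\bar p|$. □

**Lemma 6.9.** *We have $v^*\le v_{\varphi^*}$, with equality on $X^1$.*

*Proof.* By (5), a good path from $x$ with loss $\ell$ and class $\kappa$ has total return

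$$\bar p\cdot x-\ell+\mathop{\mathrm L}_{T\uparrow\infty}(-\bar p\cdot x_T).$$

Every limit $\eta$ of its shifts is a turnpike with $\pi\eta_0\in G\kappa$. For any such $\eta$, we have $\inf_t(-\bar p\cdot\eta_t)\ge\liminf_T(-\bar p\cdot x_T)$. For some such $\eta$, we have $-\bar p\cdot\eta_0=\limsup_T(-\bar p\cdot x_T)$. So for either $\mathrm L$, the last term of the total return is at most $\tau(\kappa)\le\varphi^*(\kappa)$. This proves the inequality.

Now let $x\in X^1$, and take $s_0,r,C$ from Lemma 6.5. Consider a good path from $x$ with class $\kappa$ and loss $\ell$. Choose $k'$ attaining $\varphi^*(\kappa)$, and $\eta$ attaining $\tau(k')$, with $\pi\eta_0=gk'$. If $\mathrm L=\limsup$, choose $\eta$ as in (26).

Since $\sigma(\pi\eta_0-g\kappa)=\sigma(k'-\kappa)<\infty$, Lemma 6.4 gives a chain from $x$ to $\eta_0$ with no transfer before $s_0$, size at most $\epsilon$, and loss at most $\ell+\sigma(k'-\kappa)+\epsilon$. We extend it to an infinite chain. If $\mathrm L=\liminf$, we continue along $\eta$. If $\mathrm L=\limsup$, we append infinitely many chains from $\eta_0$ to $\eta_0$, the $i$th having size and loss at most $2^{-i}\epsilon$. These exist by Lemma 6.4, applied to the two halves of $\eta$ with the identity element of $G$.

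In both cases the infinite chain has size at most $2\epsilon$ and loss at most $\ell+\sigma(k'-\kappa)+2\epsilon$. It also satisfies $\mathrm L_{T\uparrow\infty}(-\bar p\cdot\hat x_T)\ge\tau(k')$. For small $\epsilon$, apply Lemma 6.5 with $\lambda=2\epsilon/r$. The resulting path starts at $x$ and stays within $2\lambda R$ of the chain. Therefore

$$v^*(x)\ge\bar p\cdot x+\varphi^*(\kappa)-\ell-2\epsilon-\lambda(C+2R|\bar p|).$$

Let $\epsilon\downarrow0$, and take the supremum over good paths. □

By upper semicontinuity and (6), every regular $v$ satisfies

$$v(x)=\lim_{\lambda\downarrow0}v((1-\lambda)x+\lambda e_0),\qquad x\in X^0.\tag{27}$$

The points on the right lie in $\operatorname{int}X^0$, where $v_{\varphi^*}=v^*$. Outside $X^0$ we have $v_{\varphi^*}=-\infty$. Thus every upper semicontinuous majorant of $v^*$ is at least $v_{\varphi^*}$. Since $v_{\varphi^*}$ is itself such a majorant, part (ii) follows.

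### 6.4 Sufficiency and Necessity in Theorem 1

Let $v=v_\varphi$ be a regular solution. By Lemma 6.9, (27), and (15), we have $v=v^*$ on $X^1$ if and only if $\varphi=\varphi^*$. This proves the first assertion of Theorem 1.

For any turnpike $\eta$, (15) and (20) give

$$\mathrm L^\circ v(\eta_t)=\varphi(\pi\eta_0)+\mathrm L^\circ\,\bar p\cdot\eta_t.\tag{28}$$

So condition (a) is equivalent to $\varphi\ge\tau$. The equation in (9) is equivalent to

$$\varphi(\pi a)=\varphi(\pi\eta_0)-\sigma(\pi\eta_0-\pi a).\tag{29}$$

Also, $\pi$ maps the closure of $\{\xi_t:t\in\mathbb Z\}$ onto $G\pi\xi_0$.

*Sufficiency.* Condition (a) and (20) give $\varphi\ge\varphi^*$. Let $k\in K$, and apply (b) to a turnpike with $\pi\xi_0=k$. By (28), $\varphi(\pi\eta_0)\le\tau(\pi\eta_0)$. Then (29) gives $\varphi(\pi a)\le\varphi^*(\pi a)$. Since $\pi a\in Gk$, it follows that $\varphi(k)\le\varphi^*(k)$.

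*Necessity.* Let $\varphi=\varphi^*$. Condition (a) holds because $\varphi^*\ge\tau$. Given a turnpike $\xi$, put $k=\pi\xi_0$, and choose $k'$ attaining $\varphi^*(k)$. Then

$$\tau(k')-\sigma(k'-k)=\varphi^*(k)\ge\varphi^*(k')-\sigma(k'-k),$$

so $\varphi^*(k')=\tau(k')$. Choose $\eta$ attaining $\tau(k')$, with $\pi\eta_0=gk'$. Choose $a$ in the closure of $\{\xi_t\}$ with $\pi a=gk$. Then (29) holds by invariance, and (28) gives $\mathrm L^\circ v(\eta_t)=0$. This is condition (b). □

## 7 Appendix B: Proofs of Propositions

### 7.1 Proof of Proposition 1

Suppose that (16) holds, and let $d=\pi\operatorname{Re}\zeta\in E$. Since $\operatorname{Re}\chi\in W$, we have $d\ne0$. Moreover, $Q^td=\pi\operatorname{Re}(\mu^t\zeta)$, so $(Q-\mu I)(Q-\bar\mu I)d=0$. As $Q$ is real, $\mu$ is an eigenvalue.

Conversely, let $\mu$ be an eigenvalue. We extend the dot product bilinearly to $\mathbb C^n$. The averages $T^{-1}\sum_{s<T}\mu^{-s}Q^s$ converge to the nonzero spectral projection $\Lambda$ at $\mu$. Since $K$ spans $E\subset W$, there are $\xi\in\mathcal A$ and $q\in\mathcal P-\bar p$ with $q_0\cdot\Lambda\pi\xi_0\ne0$.

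Along a subsequence, let the averages over $0\le s<T$ of

$$\xi_s,\qquad \bar p+q_s,\qquad \mu^{-s}\xi_s,\qquad \mu^{-s}q_s$$

converge to $z\in S$, $p\in P$, $\zeta$, and $\chi$, respectively. Then $\pi\zeta=\Lambda\pi\xi_0$. By (11), $\mu^sq_s\cdot\zeta=q_s\cdot Q^s\pi\zeta=q_0\cdot\pi\zeta$. Averaging gives $\bar\chi\cdot\zeta\ne0$. If $\mu=1$, this says that $(p-\bar p)\cdot(z-0)\ne0$, so $1$ is resonant.

Let $\mu\ne1$ and $|\omega|=1$. The weights $1+\operatorname{Re}(\omega\mu^{-s})$ are nonnegative, and their averages tend to one. Average the shifts of $\xi$ and of $\bar p+q$ with these weights. Since $\mathcal A$ and each $\mathcal P_M$ are compact and convex, we obtain

$$\{z+\operatorname{Re}(\mu^t\omega\zeta)\}\in\mathcal A,\qquad\{p+\operatorname{Re}(\mu^t\omega\chi)\}\in\mathcal P.$$

Because $\bar\chi\cdot\zeta\neq0$, there are $\omega,\omega'\in\{1,i\}$ with $\operatorname{Re}(\omega'\chi)\cdot\operatorname{Re}(\omega\zeta)\ne0$. Thus $\mu$ is resonant. □

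### 7.2 Proof of Proposition 2

Let $\psi_0(y)=v_0(y)-\bar p\cdot y$. By (5), $(B^Tv_0)(x)-\bar p\cdot x$ is the maximum of $\psi_0(x_T)$ minus the loss, over paths of $T$ steps from $x$. Define

$$F(g)=\bar p\cdot x+\sup\{\psi_0(y_0)-\ell-\ell'-\sigma(\kappa'-g\kappa)\}.$$

The supremum is over paths $\{x_t\}_{t\ge0}$ from $x$ and paths $\{y_t\}_{t\le0}$, with finite losses $\ell,\ell'$ and classes $\kappa,\kappa'$. It is finite, as one sees by taking $\{y_t\}$ on a turnpike with $\pi y_0=g\kappa$. We claim that

$$T_j\to\infty,\quad Q^{T_j}\to g\quad\Longrightarrow\quad(B^{T_j}v_0)(x)\to F(g).\tag{30}$$

Take a pair of paths with $\sigma(\kappa'-g\kappa)<\infty$. For small $\lambda$ and all large $j$, Lemmas 6.4 and 6.5 give a path of $T_j$ steps from $x$ that ends within $2\lambda R$ of $y_0$. Its loss is at most $\ell+\ell'+\sigma(\kappa'-g\kappa)+\lambda(r+C)$. By continuity of $\psi_0$, the lower limit in (30) is at least $F(g)$.

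For the upper limit, take a subsequence that attains it, with optimal paths $\{x_t^j\}_{t=0}^{T_j}$. Their losses are bounded. We may therefore assume that the losses converge to some $\bar\ell$, that $x_t^j\to x_t$ for $t\ge0$, and that $x^j_{T_j+t}\to y_t$ for $t\le0$. The limit paths have finite losses $\ell,\ell'$ and classes $\kappa,\kappa'$.

Apply (19) between dates $s$ and $T_j-s$, with $k=\kappa$ and $k'=Q^{-T_j}\kappa'$. Let $j$, $s$, and $M$ tend to infinity, in this order. We obtain $\sigma(\kappa'-g\kappa)\le\bar\ell-\ell-\ell'$. The upper limit equals $\bar p\cdot x+\psi_0(y_0)-\bar\ell$, which is thus at most $F(g)$. This proves (30).

If $g_j\to g$, then (30) allows us to choose $T_j\to\infty$ with $Q^{T_j}-g_j\to0$ and $(B^{T_j}v_0)(x)-F(g_j)\to0$. Applying (30) again gives $F(g_j)\to F(g)$. So $F$ is continuous. The proposition follows from (30) and the compactness of $G$. □

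## References

Akian, M., Gaubert, S., 2003, Spectral theorem for convex monotone homogeneous maps, and ergodic control, Nonlinear Analysis 52, 637–679.

Akian, M., Gaubert, S., Walsh, C., 2009, The max-plus Martin boundary, Documenta Mathematica 14, 195–240.

Brock, W.A., 1970, On existence of weakly maximal programmes in a multi-sector economy, Review of Economic Studies 37, 275–280.

Contreras, G., 2001, Action potential and weak KAM solutions, Calculus of Variations and Partial Differential Equations 13, 427–458.

Dana, R.-A., Le Van, C., 1990, On the Bellman equation of the overtaking criterion, Journal of Optimization Theory and Applications 67, 587–600.

Fan, K., 1953, Minimax theorems, Proceedings of the National Academy of Sciences 39, 42–47.

Gale, D., 1967, On optimal development in a multi-sector economy, Review of Economic Studies 34, 1–18.

Goebel, R., 2005, Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations, Transactions of the American Mathematical Society 357, 2187–2203.

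Kamihigashi, T., Le Van, C., 2015, Necessary and sufficient conditions for a solution of the Bellman equation to be the value function: a general principle, CES Working Paper 2015.07, Université Paris 1.

Khan, M.A., Mitra, T., 2007, Optimal growth in a two-sector RSS model without discounting: a geometric investigation, Japanese Economic Review 58, 191–225.

Le Van, C., Dana, R.-A., 2003, Dynamic Programming in Economics, Kluwer Academic Publishers, Boston.

McKenzie, L.W., 1968, Accumulation programs of maximum utility and the von Neumann facet, in: Wolfe, J.N. (Ed.), Value, Capital and Growth, Edinburgh University Press, Edinburgh.

Schweitzer, P.J., Federgruen, A., 1977, The asymptotic behavior of undiscounted value iteration in Markov decision problems, Mathematics of Operations Research 2, 360–381.

Schweitzer, P.J., Federgruen, A., 1978, The functional equations of undiscounted Markov renewal programming, Mathematics of Operations Research 3, 308–321.

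Trélat, E., Zuazua, E., 2025, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
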